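\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{A Mixing Theorem for Mildly Context-Sensitive Languages:\\
Generation from Judgments by a Grammar-Free Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

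\begin{abstract}
Can a fixed operator that knows no grammar turn grammaticality judgments into efficient generation? We prove that it can, for every multiple context-free language, however ambiguous. The generator is a reversible Markov chain on \emph{texts}, that is, multisets of sentences of length at most $n$. It merges two sentences, splits one, or inserts or deletes a short one, and it consults the language only through a scorer. We show that its spectral gap is inverse-polynomial in $n$ once the text is polynomially large. With a membership test and the critical length penalty as scorer, the chain started from the empty text produces independent sentences, uniform given their lengths and as long as $(1-\delta)n$, to total variation error $\varepsilon$, using $\mathrm{poly}(n)\log(2/\varepsilon)$ judgments. The proof rests on a general theorem that allows canonical \emph{trees} in place of canonical paths. Following a tree one step at a time leaves many pieces waiting, which ordinarily costs a quasi-polynomial factor. A Poisson chaos expansion shows that in a large text the waiting pieces cost only a constant factor. The theorem also covers probabilistic grammars and bounded errors in the score. As consequences, contrastive training on merges recovers globally normalized probabilities from positive data, and a known grammar yields a rapidly mixing chain with bounds polynomial in its size.
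\end{abstract}

\section{Introduction}

\citet{sengupta2026} equips a learner with a scorer and a fixed, language-independent perturbation operator, and observes that the two define a Metropolis generator. That paper leaves three questions about the generator open. Does a fixed operator reach the whole of a natural target language? Does bounded fan-out suffice across the mildly context-sensitive range? Does the chain mix in polynomial time? Together they ask whether judging sentences can be converted into producing them by a procedure that contains no grammar.

The hard case is the plainest scorer, a membership test. The target is then uniform on the sentences of each length, and for an ambiguous grammar this law can be very far from the law of a random derivation. Even with the grammar in hand, the best general sampler was quasi-polynomial \citep{gore1997} until the work of \citet{meel2024}. The usual tool for mixing bounds, canonical paths, meets a related obstacle. To dismantle a parse tree one step at a time, one may have to keep $\log n$ pieces waiting at once. Each waiting piece costs a polynomial factor in congestion, for a total of $n^{O(\log n)}$.

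We remove the obstacle by running the chain on a text of many sentences, with an operator that merges two sentences or splits one. The waiting pieces then sit among many other short sentences. After those other sentences are averaged out, the joint effect of $j$ waiting pieces is damped by the $j$-th power of the text density. A polynomial density therefore cancels their cost.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We prove an inverse-polynomial spectral gap for the merge generator on every multiple context-free language, at the critical length penalty and for probabilistic grammars (Theorem~\ref{thm:main}). There is no restriction on ambiguity, and no sample from the target is needed.
\item We prove a canonical-tree theorem for general reversible assembly processes (Theorem~\ref{thm:trees}). Its hypothesis is an ordinary congestion bound, on one reaction at a time.
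\item We show that at the critical length penalty every infinite multiple context-free language has polynomial total weight, with an inverse-polynomial share on long sentences (Lemma~\ref{lem:growth}). This gives generation from membership judgments (Corollary~\ref{cor:judgments}).
\item We show that small contrastive risk on merges forces a globally calibrated score and a correct generator (Proposition~\ref{prop:learning}).
\item We give a version that is uniform in the size of a known grammar (Proposition~\ref{prop:chart}), and show that the conditions on fan-out and density cannot be dropped (Appendix~\ref{app:examples}).
\end{enumerate}

\paragraph{Scope.} The state of our chain is a text, whereas the generator of \citet{sengupta2026} holds one sentence. We do not settle the one-sentence case, nor the conjecture on collision rates stated in that paper. The main theorem treats the language as fixed, and its constants depend on the language. Polynomial-time sampling from a \emph{given} grammar is already known. What is new is that a fixed dynamics, which never sees a grammar or a parse, reaches equilibrium quickly.

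\section{Formal Setup}\label{sec:setup}

Fix a finite alphabet $\Sigma$ and a length bound $n\ge2$. Languages do not contain the empty word. We write $L_m$ and $L_{\le n}$ for the sentences of $L$ of length $m$ and of length at most $n$.

\begin{definition}[Grammar and faithful scorer]\label{def:grammar}
In a \emph{grammar of fan-out $f$}, each nonterminal derives tuples of nonempty strings, of a fixed dimension at most $f$. The start symbol has dimension one. A rule is either $A\to a$ with $a\in\Sigma$, or a binary rule that builds the components of $A$ by concatenating the components of two nonterminals, each used exactly once. Every nonterminal occurs in some complete derivation.

Rules carry positive weights, and $\theta(t)$ is the product of the weights in a derivation $t$. A \emph{weighted grammar} $G$ uses one of the two conventions
\[
w_G(x)=\sum_{t\text{ derives }x}\theta(t)
\qquad\text{or}\qquad
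w_G(x)=\max_{t\text{ derives }x}\theta(t),
\]
with $w_G=0$ outside its language $L$. A scorer $s$, with values in $\mathbb R\cup\{-\infty\}$, is \emph{$B$-faithful} if $w:=e^{s}$ satisfies $e^{-B}w_G\le w\le e^{B}w_G$ on strings of length at most $n$. We put $Z=\sum_{|x|\le n}w(x)$ and assume $Z>0$.
\end{definition}

Fan-out one is Chomsky normal form. Every multiple context-free language \citep{seki1991} has such a grammar for some $f$, by the usual normalization and binarization. The sum convention contains probabilistic grammars. The max convention, with weight $z$ on letter rules and $1$ on binary rules, gives $w_G(x)=z^{|x|}$ on $L$ whatever the ambiguity. This is a membership test with a length penalty.

\begin{definition}[Merge operator]\label{def:merge}
A string $x$ is an \emph{$(f,\ell)$-merge} of $(y,y')$ if
\begin{gather*}
y=\alpha_0u_1\alpha_1\cdots u_f\alpha_f,\qquad
y'=\beta_0u_{f+1}\beta_1\cdots u_{2f}\beta_f,\\
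x=\gamma_0u_{\rho(1)}\gamma_1\cdots u_{\rho(2f)}\gamma_{2f}
\end{gather*}
for a permutation $\rho$ and possibly empty strings with $\sum|\alpha_i|,\ \sum|\beta_i|,\ \sum|\gamma_i|\le\ell$.

A \emph{reaction} $r$ has a \emph{head} $x_r$ and a list of \emph{parts} $\by_r$, all of length between $1$ and $n$. Either $\by_r=(y,y')$ and $x_r$ is a merge of $(y,y')$, or $\by_r$ is empty and $|x_r|\le2\ell$. Let $M$ bound the number of reactions with a given head, and the number with a given list of parts.
\end{definition}

Given the head, or given the parts, a merge is specified by $\rho$, the affixes and the lengths of the $u_i$. So $M=O(n^{2f})$ for fixed $f$, $\ell$ and $\Sigma$. The operator makes no reference to $L$.

For a list $\bu$ let $w(\bu)=\prod_iw(u_i)$, the empty product being $1$. Put
\[
a_r=w(x_r),\qquad b_r=w(\by_r),\qquad
c_r=\frac{a_rb_r}{a_r+b_r},
\]
with $c_r=0$ if $a_r=b_r=0$. Then $\frac12\min(a_r,b_r)\le c_r\le\min(a_r,b_r)$.

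\begin{definition}[Text generator]\label{def:generator}
A \emph{text} is a finite multiset of strings of length at most $n$ and positive weight. The generator at \emph{density} $V$ is the continuous-time chain on texts with the following moves, for each reaction $r$.
\begin{enumerate}[leftmargin=2em]
\item Each occurrence of $x_r$ attempts, at rate $1$, to turn into $\by_r$. The attempt succeeds with probability $b_r/(a_r+b_r)$.
\item Each ordered pair of distinct occurrences that spells $\by_r$ attempts, at rate $1/V$, to turn into $x_r$. If $\by_r$ is empty, an insertion of $x_r$ is attempted at rate $V$. These attempts succeed with probability $a_r/(a_r+b_r)$.
\end{enumerate}
\end{definition}

An attempt evaluates the scorer at most three times. Let $\pi$ be the law under which the multiplicities of the sentences $x$ are independent Poisson variables with means $Vw(x)$. Equivalently, the text consists of a Poisson$(VZ)$ number of independent draws from $w/Z$.

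Write $\eta+\bu$ for the text $\eta$ with the members of $\bu$ added. Under $\pi$, the flux through $r$ from $\eta+x_r$ to $\eta+\by_r$ is $\pi(\eta)Vc_r$, and so is the reverse flux. Hence the chain is reversible, with Dirichlet form
\begin{equation}\label{eq:dirichlet}
\Dir(F)=V\sum_rc_r\,\E_\pi(\nabla_rF)^2,
\qquad
\nabla_rF(\eta):=F(\eta+x_r)-F(\eta+\by_r).
\end{equation}
Its mean jump rate under $\pi$ is finite, so it does not explode. The \emph{relaxation time} $\tau$ is the least constant with $\Var_\pi F\le\tau\,\Dir(F)$ for all bounded $F$.

\section{Main Result}\label{sec:main}

\begin{theorem}[Rapid mixing]\label{thm:main}
For every weighted grammar $G$ of fan-out $f$ there are constants $\ell_0$ and $C$ with the following property. Let $\ell\ge\ell_0$, let $s$ be $B$-faithful, and put
\[
K=Ce^{4B}n^{4f+1}Z .
\]
If $V\ge CK^2n^{4f+2}$, then the generator with the $(f,\ell)$-merge operator has
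\[
\tau\le12\,n^2K .
\]
From any text $\eta_0$, its law at time $t$ is within $\frac12\pi(\eta_0)^{-1/2}e^{-t/\tau}$ of $\pi$ in total variation. From the empty text, the distance is at most $\varepsilon$ at time $t=12n^2K\,(VZ+\log(1/\varepsilon))$, after $O(tMV(1+Z)^2)$ attempts in expectation. Under the sum convention, $n^{4f+1}$ can be replaced by $n$ in the definition of $K$.
\end{theorem}

\begin{remark}[Reading the bound]
All quantities are polynomial when $Z$ and $e^B$ are. For the exact score of a probabilistic grammar, $Z\le1$ and $\tau=O(n^3)$ at every fan-out. Lemma~\ref{lem:growth} bounds $Z$ for the membership scorer. A finite $\tau$ implies irreducibility, so the sentences reachable from the empty text are exactly $L_{\le n}$. Finally, $M$ remains polynomial with $\ell=\lceil\log n\rceil$. That single choice of operator serves every language of fan-out $f$, for all sufficiently large $n$.
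\end{remark}

The main step does not concern strings. An \emph{assembly system} is a finite set $\X$ of objects, each with a weight $w(x)>0$ and a length $|x|\in\{1,\dots,n\}$, together with a set of reactions having zero or two parts. The constant $M$, Definition~\ref{def:generator} and \eqref{eq:dirichlet} make sense for any such system.

\begin{definition}[Dismantling flow]\label{def:flow}
A \emph{dismantling tree} of $x$ is an ordered tree labelled by reactions. The root has head $x$, and the heads of the children of a node are the parts of that node. A \emph{flow} is a function $\phi\ge0$, supported on reactions whose parts are strictly shorter than their head, such that
\begin{equation}\label{eq:conservation}
\phi(x):=\sum_{r:\,x_r=x}\phi(r)
=w(x)+\sum_r\phi(r)\,\#\{i:(\by_r)_i=x\}
\qquad(x\in\X).
\end{equation}
It has \emph{congestion} $K$ if $\phi(r)\le Kc_r$ for all $r$. It has \emph{size} $T$ if every dismantling tree built from its support has at most $T$ nodes.
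\end{definition}

Suppose each $x$ is given a possibly random dismantling tree in which all parts are shorter than their heads. Then $\phi(r)=\sum_xw(x)\E[\text{number of nodes labelled $r$ in the tree of $x$}]$ is a flow.

\begin{theorem}[Canonical trees]\label{thm:trees}
If an assembly system has a flow of congestion $K$ and size $T$, and $V\ge(2KMT)^2$, then $\tau\le3nTK$.
\end{theorem}

The proofs use three lemmas. The first is a known identity. The second extends the congestion bound from one node to many. The third constructs the flow for a grammar and is proved in Appendix~\ref{app:proofs}.

Write $D_uH(\eta)=H(\eta+u)-H(\eta)$, and $D_\bu=D_{u_1}\cdots D_{u_j}$ for a list $\bu$.

\begin{lemma}[Poisson chaos expansion; \citealp{last2011}]\label{lem:chaos}
Let $\eta$ have independent Poisson multiplicities with means $Vw(u)$, for $u$ in a finite set $U$. For every bounded $H$,
\begin{align}
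\E H^2&=\sum_{j\ge0}\frac{V^j}{j!}\sum_{\bu\in U^j}w(\bu)\,(\E D_\bu H)^2,\label{eq:fock}\\
\Var H&\le V\sum_{u\in U}w(u)\,\E(D_uH)^2.\label{eq:poincare}
\end{align}
\end{lemma}

A flow defines a random dismantling tree of each $x$. Choose the root reaction $r$ with probability $\phi(r)/\phi(x)$, and dismantle its parts independently by the same rule. For a reaction $r$ and a list $\bu=(u_1,\dots,u_j)$, consider tuples of nodes $(v_0,\dots,v_j)$, none an ancestor of another and listed from left to right, such that $v_0$ is labelled $r$ and $v_i$ has head $u_i$. Let $N(x;r,\bu)$ be the expected number of such tuples in the tree of $x$.

\begin{lemma}[Many-point congestion]\label{lem:many}
For a flow of congestion $K$ and every list $\bu$ of length $j\ge0$,
\[
\sum_xw(x)\,N(x;r,\bu)\le K\,(2KM)^{2j}\,c_r\,w(\bu).
\]
\end{lemma}

\begin{proof}
Call a reaction or an object a \emph{target}. For any nonempty list $\omega$ of targets, define $N(x;\omega)$ as above and put $\Phi(\omega)=\sum_xw(x)N(x;\omega)$.

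The one-target values satisfy \eqref{eq:conservation} with $\Phi$ in place of $\phi$, and $\Phi(r)=\Phi(x_r)\phi(r)/\phi(x_r)$. Since parts are shorter than heads, downward induction on length gives
\[
\Phi(r)=\phi(r)\le Kc_r,\qquad \Phi(u)=\phi(u)\le KM\,w(u).
\]
The last inequality holds because at most $M$ reactions have head $u$, and each has $c_r\le w(u)$.

For two or more targets, classify a tuple by the reaction $r'$ at its lowest common ancestor and by the division $\omega=\omega'\omega''$ into the nonempty lists lying below the two children. Given $r'$, the two subtrees are independent. Also, the reactions with parts $(y,y')$ carry total flow at most $KMw(y)w(y')$. Therefore
\[
\Phi(\omega)
=\sum_{\omega=\omega'\omega''}\ \sum_{y,y'}\ \sum_{r':\,\by_{r'}=(y,y')}
\phi(r')\,N(y;\omega')\,N(y';\omega'')
\le KM\sum_{\omega=\omega'\omega''}\Phi(\omega')\,\Phi(\omega'').
\]
Iterate this on $\omega=(r,u_1,\dots,u_j)$. There are at most $4^j$ binary bracketings of $\omega$. Each contributes at most $(KM)^j\cdot Kc_r\cdot(KM)^jw(\bu)$.
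\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
\emph{Step 1 (average out the shorter objects).} Let $\E_m$ integrate out the multiplicities of all objects of length less than $m$, holding the others fixed. Thus $\E_1F=F$ and $\E_{n+1}F=\E F$, and the differences $\E_mF-\E_{m+1}F$ are orthogonal. Apply \eqref{eq:poincare} to $\E_mF$ as a function of the objects of length $m$. This gives
\begin{equation}\label{eq:levels}
\Var F\le\sum_{m=1}^nQ_m,
\qquad
Q_m:=V\sum_{|x|=m}w(x)\,\E(\E_mD_xF)^2 .
\end{equation}

\emph{Step 2 (dismantle one object).} Fix $x$ of length $m$ and a realization of its tree. Carry out the reactions in preorder. Just before the reaction $r(v)$ at node $v$, what remains of $x$ is the head of $v$ together with a list $P_v$ of waiting pieces. These are the heads of nodes to the right of $v$, none an ancestor of another. There are at most $T$ of them, and all are shorter than $m$. Telescope, and then use the fact that adding $u$ to the text is the operator $1+D_u$:
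\[
D_xF(\eta)=\sum_v(\nabla_{r(v)}F)(\eta+P_v)
=\sum_v\sum_{J\subseteq P_v}D_J\nabla_{r(v)}F(\eta).
\]
Here $J$ runs over the $2^{|P_v|}$ sublists. We have $\sum_v\sum_JT^{-|J|}\le T(1+1/T)^T\le3T$. So, by Cauchy--Schwarz,
\[
(\E_mD_xF)^2\le3T\sum_v\sum_{J\subseteq P_v}T^{|J|}\,\big(\E_mD_J\nabla_{r(v)}F\big)^2 .
\]

\emph{Step 3 (absorb the waiting pieces).} Average over the tree, sum over $x$, and apply Lemma~\ref{lem:many}. With $U_m$ the set of objects shorter than $m$,
\[
Q_m\le3TK\,V\sum_rc_r\sum_{j=0}^{T}T^j(2KM)^{2j}
\sum_{\bu\in U_m^{\,j}}w(\bu)\,\E\big(\E_mD_\bu\nabla_rF\big)^2 .
\]
For $j\le T$ we have $j!\le T^j$, so the assumption on $V$ gives $T^j(2KM)^{2j}\le V^j/j!$. Now apply \eqref{eq:fock} to $H=\nabla_rF$ on $U_m$, with the longer objects fixed. It bounds the sum over $j$ and $\bu$ by $\E(\nabla_rF)^2$. Hence $Q_m\le3TK\,\Dir(F)$, and \eqref{eq:levels} completes the proof.
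\end{proof}

\begin{lemma}[Grammars carry flows]\label{lem:flow}
For every weighted grammar $G$ of fan-out $f$ there are $\ell_0$ and $C$ such that, for every $B$-faithful scorer, the $(f,\ell_0)$-reactions on $L_{\le n}$ carry a flow of size $4n$ and congestion $Ce^{4B}n^{4f+1}Z$. Under the sum convention the congestion is $Ce^{4B}nZ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\ell=\ell_0$, apply Theorem~\ref{thm:trees} to the flow of Lemma~\ref{lem:flow}, with $T=4n$ and $M=O(n^{2f})$. Increasing $\ell$ leaves $\pi$ unchanged and adds nonnegative terms to \eqref{eq:dirichlet}, so the bound on $\tau$ persists. The total variation estimate is the standard consequence of a spectral gap, and the empty text has probability $e^{-VZ}$.

It remains to count attempts. Since $e^BZ$ is at least the $w_G$-weight of a shortest sentence, we may enlarge $C$ so that $V\ge1$. A text of $N$ sentences makes attempts at rate at most $M(N+N^2/V+V)$. By stationarity, the law at any time of the chain started from the empty text is at most $e^{VZ}\pi$. Thus $\E e^{N}\le e^{VZ}e^{(e-1)VZ}$, which gives $\E N^2=O((1+VZ)^2)$. The expected rate is therefore $O(MV(1+Z)^2)$ at all times.
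\end{proof}

For a membership scorer, the length penalty must keep $Z$ polynomial while leaving long sentences visible. The critical penalty does both. The proof is in Appendix~\ref{app:proofs}.

\begin{lemma}[Critical weights]\label{lem:growth}
Let $L$ be an infinite multiple context-free language, and let $z$ be the radius of convergence of $\sum_m|L_m|\zeta^m$. There is a constant $C$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\sum_{m\le n}|L_m|z^m\le n^C$ for all $n\ge2$;
\item for every $\delta\in(0,1)$ and all large $n$, some $m\in[(1-\delta)n,n]$ has $|L_m|z^m\ge n^{-C/\delta}$.
\end{enumerate}
\end{lemma}

\begin{corollary}[Generation from judgments]\label{cor:judgments}
Let $L$ and $z$ be as in Lemma~\ref{lem:growth}, and fix $\delta\in(0,1)$. Use the scorer $s(x)=|x|\log z$ on $L$ and $-\infty$ elsewhere. There are constants $f,\ell,C$ such that, for $V=n^C$ and all large $n$, the generator started from the empty text comes within $\varepsilon$ of $\pi$ after $n^{O(1)}\log(2/\varepsilon)$ membership queries in expectation. Under $\pi$ the sentences are, given their lengths, independent and uniform among the sentences of $L$ of those lengths. With probability at least $1-e^{-n}$, one of them has length at least $(1-\delta)n$.
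\end{corollary}

\begin{proof}
The scorer is $0$-faithful under the max convention, and $Z$ is polynomial by Lemma~\ref{lem:growth}(i). So Theorem~\ref{thm:main} applies once $C$ is large. The number of sentences of length $m$ is Poisson with mean $V|L_m|z^m$. For large $C$, this mean is at least $n$ at the length supplied by Lemma~\ref{lem:growth}(ii).
\end{proof}

\section{Where the Hypotheses Are Used}\label{sec:hypotheses}

\paragraph{The operator.} The grammar appears only in the construction of the flow. The chain attempts every merge and every split, whether or not it respects constituents, and the extra moves can only increase the spectral gap. No bracketing has to be induced. The fan-out does matter: no one value of $f$ serves all multiple context-free languages (Example~\ref{ex:fanout}).

\paragraph{The density.} The text must be large enough to hide the waiting pieces. The order of averaging in Step~1 is what gives a bound for every starting text. An object is dismantled only after all shorter objects have been integrated out, so its pieces always meet a fresh Poisson background. At inverse-polynomial density, a system with polynomial congestion can have relaxation time $n^{\Omega(\log n)}$ (Example~\ref{ex:sparse}).

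\paragraph{The scorer.} An error of $B$ in each score changes the log-weight of a text by up to $B$ times its size. A direct comparison of stationary laws would therefore lose an exponential factor. We lose only $e^{4B}$, because congestion is checked one reaction at a time. In particular, it suffices to know the critical penalty within a factor $1\pm1/n$.

\section{From Positive Data to Production}\label{sec:learning}

The merge operator also supplies a contrastive training problem. Let $p$ be a distribution on $L_{\le n}$ such that $\log p$ is $B$-faithful. Define $a_r$, $b_r$, $c_r$, $\pi$ and $K$ from $w=p$, so that $Z=1$, and take $\ell$ and $V$ as in Theorem~\ref{thm:main}. For a real-valued scorer $s$ put $d_s(r)=s(x_r)-\sum_{y\in\by_r}s(y)$, and
\[
\mathcal L(s)=\sum_r\Big[a_r\log\big(1+e^{-d_s(r)}\big)+b_r\log\big(1+e^{d_s(r)}\big)\Big].
\]
This is the logistic loss for deciding whether a reaction arose by splitting one real sentence or by merging two. Let $\sigma$ be the logistic function and $\kl$ the binary relative entropy. The excess of $\mathcal L(s)$ over its value at $\log p$ is
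\[
\Delta(s)=\sum_r(a_r+b_r)\,\kl\Big(\frac{a_r}{a_r+b_r}\,\Big\|\,\sigma(d_s(r))\Big).
\]

Apart from a data-independent term, $\mathcal L$ is the expectation over three positive examples of at most $2M$ logistic terms, each involving at most three scores. Suppose a class $\mathcal H$ has Rademacher complexity at most $\sqrt{\kappa/q}$ on every $q$ strings. Symmetrization and termwise contraction \citep{mohri2018} show that the empirical minimizer $\hat s$ on $q$ triples has
\[
\E\Delta(\hat s)\le\inf_{s\in\mathcal H}\Delta(s)+12M\sqrt{\kappa/q}.
\]

\begin{proposition}[Local risk controls the global model]\label{prop:learning}
For every real-valued scorer $s$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\E_{x\sim p}\min\{1,(s(x)-\log p(x))^2\}\le24\,nK\Delta(s)$.
\item Run the generator with scorer $s$ from a text $\eta_0\sim\pi$ that is independent of $s$. For a suitable $t=O(n^3KV/\varepsilon)$, the pair $(\eta_0,\eta_t)$ is within $\varepsilon+\sqrt{tV\Delta(s)/2}$ of $\pi\otimes\pi$ in total variation.
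\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Part~(i) has no unknown additive constant: the learned score approximates the normalized log-probability, although no partition function is computed. In the ranking bound of \citet{sengupta2026}, perturbations that stay inside the language contribute an irreducible error term. They contribute none here, since they are the reactions that carry the flow.

\section{A Known Grammar, and the Correspondence with Counting}\label{sec:chart}

When the grammar is available, Theorem~\ref{thm:trees} gives bounds polynomial in its size and reaches any prescribed length. Form the parsing chart for length $n$. An \emph{item} $v$ is a nonterminal with a tuple of disjoint intervals of positions, and $L(v)$ is the set of fillings of those positions that the nonterminal derives. Discard the items with $L(v)=\emptyset$. Let $S\le|G|n^{O(f)}$ be the number of rule instances on the remaining items.

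Take as objects the pairs $(v,u)$ with $u\in L(v)$, the length being the number of positions. A binary rule instance gives the reactions that split $(v,u)$ into two such objects. A letter rule gives a reaction with no parts. Assign weights $w(v,u)=1/\hat N_v$, where the $\hat N_v$ are estimates of the counts.

\begin{proposition}\label{prop:chart}
If each $\hat N_v$ is within a factor $\Lambda$ of $|L(v)|$ and $V\ge(8nS^2\Lambda^5)^2$, then $\tau\le12n^2S\Lambda^5$.
\end{proposition}

\begin{proof}
Dismantle each object along one fixed derivation, so that $T=2n$ and $M=S$ are valid. Consider the words of $L(v)$ whose derivation passes through $(v',u')$. Replacing $u'$ by the members of $L(v')$ turns them into distinct words of $L(v)$. So there are at most $|L(v)|/|L(v')|$ of them. Summing over at most $S$ items $v$, a reaction $r$ with head $(v',u')$ has
\[
\phi(r)\le S\Lambda/|L(v')|\le S\Lambda^2a_r.
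\]
Also $a_r/c_r=1+a_r/b_r\le2\Lambda^3$, because $|L(v')|$ is at least the product of the counts of the parts. Apply Theorem~\ref{thm:trees} with $K=2S\Lambda^5$.
\end{proof}

This yields a short Markov-chain proof of the approximation scheme of \citet{meel2024}. Process the items in order of length, counting those of length one directly. Suppose the shorter counts are known within a factor $2$. Summing their products over the rule instances for $v$ estimates $|L(v)|$ within a factor $4S$. Run the chain on the items processed so far, together with $v$. At equilibrium the number of objects with item $v$ is Poisson with mean $V|L(v)|/\hat N_v$. Independent runs therefore estimate $|L(v)|$ to any inverse-polynomial relative error.

\section{Related Work}\label{sec:related}

\paragraph{Sampling from grammars.} Boltzmann samplers \citep{duchon2004} use a length penalty to reach an approximate target size, but they need an unambiguous specification. For ambiguous specifications, \citet{gore1997} gave a quasi-polynomial sampler. \citet{arenas2021} gave a polynomial one for nondeterministic automata, and \citet{meel2024} a polynomial approximation scheme for context-free grammars. The last two keep a pool of samples at each state or item, which is the closest antecedent of our text. All of these methods work from the grammar or automaton. We know of no earlier polynomial mixing bound for a grammar-independent chain on general context-free languages.

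\paragraph{Path methods.} Theorem~\ref{thm:trees} is a branching counterpart of the bound of \citet{sinclair1992}, in which the relaxation time is at most congestion times path length. Chains that grow an object from nothing go back to \citet{berretti1985} and \citet{sinclair1989}. The bootstrapping of counts in Section~\ref{sec:chart} follows the latter. Our proof combines three older devices: a martingale decomposition of the variance \citep{lu1993}, a tree-graph inequality in the manner of \citet{aizenman1984}, and the Poisson chaos expansion. The concatenation argument in Lemma~\ref{lem:growth} has analogues for lattice trees \citep{madras1995}.

\paragraph{Mass-action dynamics.} Poisson equilibria of reversible clustering and reaction processes are classical \citep{kelly1979,anderson2010}. \citet{rabinovich1992} proposed pairwise interactions as a way to sample combinatorial structures, and \citet{caputo2023} proved convergence rates for such dynamics on high-temperature spin systems. Those dynamics conserve statistics of the initial population. Ours is an open system, and our bound concerns the stochastic process itself rather than its infinite-population limit.

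\paragraph{Contrastive estimation and mixing.} The loss of Section~\ref{sec:learning} belongs to the family of neighbourhood-based contrastive objectives \citep{smith2005,ceylan2018}. \citet{koehler2023} showed that functional inequalities govern the statistical efficiency of related local objectives. Proposition~\ref{prop:learning}(ii) uses the comparison of path laws in \citet{koehler2024}.

\section{Open Problems}\label{sec:open}

\subsection{One sentence at a time}
Does every context-free language admit a constant $k$ such that the Metropolis chain on single sentences, with moves of edit distance at most $k$ and the critical penalty, mixes in polynomial time? Our proof needs the surrounding text. Example~\ref{ex:sparse} concerns a different chain and does not decide this question.

\subsection{Exact lengths}
Corollary~\ref{cor:judgments} reaches a prescribed length $n$ whenever $|L_n|z^n$ is inverse-polynomial. Lemma~\ref{lem:growth} guarantees this only for some nearby length. Does it hold for all large $n$ in some arithmetic progression, for every infinite context-free language?

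\subsection{The least density}
We have not optimized the polynomial in the condition on $V$. It would be useful to know the smallest density at which Theorem~\ref{thm:trees} holds.

\section{Conclusion}

A fixed merge operator and a scorer are enough to generate any multiple context-free language efficiently. At the critical length penalty, or with the score of a probabilistic grammar, the chain has an inverse-polynomial spectral gap. It needs no grammar, no parses and no initial sample. The reason is general: in a sufficiently dense reversible assembly process, a low-congestion family of trees bounds the relaxation time in the same way as a low-congestion family of paths.

\appendix

\section{Deferred Proofs}\label{app:proofs}

For each nonterminal $A$, fix a \emph{frame}: a derivation from the start symbol with one hole of type $A$ and as few letters as possible. The frame of the start symbol is trivial. Fix also a \emph{filler}: a derivation from $A$ with as few letters as possible. Let $\ell=\ell_0\ge1$ bound the number of letters in all frames and fillers.

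For a derivation $t$ from $A$, let $\fr t\in L$ be the sentence obtained by placing $t$ in the frame of $A$. Write $t_v$ for the subtree at a node $v$. Constants $C$ depend only on the weighted grammar and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
\emph{Step 1 (the trees).} Choose a derivation $t$ of each $x\in L_{\le n}$. Under the max convention, fix one of largest weight. Under the sum convention, choose $t$ with probability $\theta(t)/w_G(x)$. Because frames are shortest, $|\fr{t_v}|$ does not increase from a node to its children. At the root, $\fr t=x$.

Dismantle $\fr{t_v}$ recursively, starting at the root. If its length is at most $2\ell$, use the reaction with no parts. Otherwise let $v^*$ be a lowest descendant of $v$, possibly $v$ itself, with $|\fr{t_{v^*}}|=|\fr{t_v}|$. This node is not a leaf, since a framed leaf has length at most $\ell+1$. Let $t'$ and $t''$ be its two subtrees. The sentence $\fr{t_v}$ consists of the components of $t'$ and $t''$ and at most $\ell$ other letters. It is therefore an $(f,\ell)$-merge of $(\fr{t'},\fr{t''})$, and both parts are strictly shorter. Use this reaction, and continue with $t'$ and $t''$.

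\emph{Step 2 (size).} Call $x$ long if $\psi(x):=|x|-2\ell\ge1$. In the support of the flow, exactly the long sentences are split, and every split has $|y|+|y'|\le|x|+2\ell$. If both parts are long, then $\psi(y)+\psi(y')\le\psi(x)$. If only $y$ is long, then $\psi(y)\le\psi(x)-1$. By induction, any tree of a long $x$ built from the support has at most $2\psi(x)-1$ internal nodes. So it has at most $4n$ nodes.

\emph{Step 3 (congestion when $w=w_G$).} Fix a reaction $r$, and suppose it is used at node $v$ of $t$. Let $t^\circ$ be $t$ with $t_v$ replaced by its filler, and let $x^\circ\in L_{\le n}$ be the yield of $t^\circ$. Then
\begin{equation}\label{eq:cut}
\theta(t)\le C\,\theta(t^\circ)\,\theta(t_v).
\end{equation}
Let $\Theta_r$ be the sum, or under the max convention the maximum, of $\theta(t_v)$ over all subtrees at which $r$ can be used. For each nonterminal, framing is injective and multiplies weights by a constant. So $\Theta_r\le Ca_r$.

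If $r$ has two parts, then $t_v$ consists of $t'$, $t''$ and one of finitely many fragments with at most $\ell$ letters. Framing $t'$ and $t''$ gives $\Theta_r\le Cb_r$. If $r$ has no parts, then $t_v$ has at most $2\ell$ letters, and again $\Theta_r\le C=Cb_r$. Hence $\Theta_r\le Cc_r$.

Under the sum convention, $\phi(r)$ is the sum of $\theta(t)$ over the pairs $(t,v)$ at which $r$ is used. Such a pair is determined by $t^\circ$, one of its at most $2n$ nodes, and $t_v$. By \eqref{eq:cut}, $\phi(r)\le CnZc_r$.

Under the max convention, each pair $(x,v)$ contributes $w(x)=\theta(t)\le Cw(x^\circ)c_r$. Given $r$ and $x^\circ$, the sentence $x$ is determined by the intervals that the filler occupies in $x^\circ$ and those that $t_v$ occupies in $x_r$. There are at most $Cn^{4f}$ choices of intervals, and then at most $2n$ choices of $v$. Summing over $x^\circ$ gives $\phi(r)\le Cn^{4f+1}Zc_r$.

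\emph{Step 4 (general $B$).} Keep the same trees. Passing from $w_G$ to $w$ changes $\phi(r)$ and $Z$ by factors of at most $e^B$, and $c_r$ by a factor of at most $e^{2B}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Since $L$ is infinite, $1/|\Sigma|\le z\le1$, and $\limsup_m(|L_m|z^m)^{1/m}=1$.

\emph{Step 1 (loops).} An \emph{$A$-loop} is the yield of a derivation from $A$ with one hole of type $A$. It is a tuple of strings containing one variable for each component of the hole. Let $\lambda_A(m)$ be the number of distinct $A$-loops with $m$ letters. The \emph{skeleton} of a loop records the positions of its variables and of the breaks between its components. There are at most $(m+2f)^{2f}$ skeletons.

Compose $k$ loops with $m$ letters each, and add the frame and filler of $A$, which together have $e_A\le2\ell$ letters. The resulting sentence and the $k$ skeletons determine the loops. Thus
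\begin{equation}\label{eq:loops}
\lambda_A(m)^k\le(m+2f)^{2fk}\,|L_{km+e_A}| .
\end{equation}
Taking $k$-th roots and letting $k\to\infty$ gives $\lambda_A(m)z^m\le(m+2f)^{2f}$.

\emph{Step 2 (upper bound).} Let $g$ be the number of nonterminals. In a derivation from $A$, take a lowest node labelled $A$. Above it is a possibly trivial $A$-loop, and the subtrees below it avoid $A$. By induction, every derivation is composed of fewer than $2^g$ loops and fewer than $2^g$ single rules, in one of finitely many arrangements. Summing the bound of Step~1 over each loop proves~(i).

\emph{Step 3 (weight at comparable lengths).} Let $n$ be large. Put $m=\lfloor n/(3\ell)\rfloor$ and $W=\sum_{m\le i\le n}|L_i|z^i$. Take a derivation of a sentence $x$ of any length $N$. While the tree has more than $2m$ leaves, counting holes as leaves, detach a lowest subtree with at least $m$ leaves and leave a hole in its place. This produces $k\ge N/(2m)$ fragments with $k-1$ holes in total. Each fragment has at most $2m$ leaves, and each except the root fragment has at least $m$.

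Fill the holes of each fragment and frame it. We obtain sentences $y_1,\dots,y_k$ of length at most $2m\ell+\ell\le n$, all but one of length at least $m$. Their total length is at most $N+2\ell k$, so $z^N\le z^{-2\ell k}\prod_iz^{|y_i|}$.

To recover $x$ from the $y_i$, it suffices to know the ordered tree of fragments, their root nonterminals, and the intervals occupied within the $y_i$ by each of the $k$ filled fragments and the $k-1$ fillers. There are at most $(Cn^{4f})^k$ possibilities. Hence
\[
|L_N|z^N\le\Big(\sum_{i\le n}|L_i|z^i\Big)\sum_{k\ge N/(2m)}(Cn^{4f})^k\,W^{k-1}.
\]
If $Cn^{4f}W<1$, the right side decays exponentially in $N$, contradicting the choice of $z$. So $W\ge1/(Cn^{4f})$.

\emph{Step 4 (lengths near $n$).} In the decomposition of Step~2, a sentence of length at least $m$ has a loop with at least $cn$ letters, for a constant $c>0$. The other loops have polynomial total weight by Step~1. So Step~3 gives $A$ and $m'\in[cn,n]$ with $\lambda_A(m')z^{m'}\ge n^{-C}$.

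Apply this with $\lfloor\delta n/2\rfloor$ in place of $n$, and use \eqref{eq:loops} with $k=\lfloor(n-2\ell)/m'\rfloor=O(1/\delta)$. For large $n$ the length $km'+e_A$ lies in $[(1-\delta)n,n]$, and its weight is at least $n^{-C/\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learning}]
(i) For a reaction with $c_r>0$, let $h(r)=d_s(r)-d_{\log p}(r)$. The function $h\mapsto\kl(\sigma(d)\|\sigma(d+h))$ and its derivative vanish at $0$. Its second derivative is $\sigma'(d+h)\ge e^{-|h|}\sigma'(d)$. So the function is at least $\sigma'(d)\min(1,h^2)/6$. Since $(a_r+b_r)\sigma'(d_{\log p}(r))=c_r$,
\[
\sum_rc_r\min\{1,h(r)^2\}\le6\Delta(s).
\]
The values $h(r)$ over a dismantling tree of $x$ sum to $s(x)-\log p(x)$. The trees of Lemma~\ref{lem:flow} have at most $4n$ nodes. By Cauchy--Schwarz, the expectation in~(i) is at most $4n\sum_r\phi(r)\min\{1,h(r)^2\}\le24nK\Delta(s)$.

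(ii) First use the exact scorer $\log p$. A text is determined by a Poisson$(V)$ number of sentences, so $\pi$ has entropy $O(Vn)$. By Markov's inequality, $\log(1/\pi(\eta_0))=O(Vn/\varepsilon)$ with probability at least $1-\varepsilon/2$. Theorem~\ref{thm:main} then places $(\eta_0,\eta_t)$ within $\varepsilon$ of $\pi\otimes\pi$ for some $t=O(n^3KV/\varepsilon)$.

Now compare the two scorers, recording every attempt and its outcome. Given the current text, the attempt rates do not depend on the scorer. In the exact stationary chain, reaction $r$ is attempted, in one direction or the other, at mean rate $V(a_r+b_r)$. By the chain rule, the relative entropy of the exact path law with respect to the other is $tV\Delta(s)$. Pinsker's inequality finishes the proof.
\end{proof}

\section{Two Limiting Examples}\label{app:examples}

\begin{example}[Fan-out must grow with the language]\label{ex:fanout}
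The language $\{\#(u\#)^k:u\in\{a,b\}^*\}$ is multiple context-free for every $k$. Let $k>4f$, and suppose a sentence $x=\#(u\#)^k$ is an $(f,\ell)$-merge of two sentences. The factorization of $x$ in Definition~\ref{def:merge} has at most $4f$ junctions. So one of the $k$ occurrences of $\#u\#$ contains no junction. Either it lies in an affix, and $|u|<\ell$, or it is a factor of one of the two sentences, which must then equal $x$. Starting from the empty text, the generator therefore never produces a sentence with $|u|>2\ell$.
\end{example}

\begin{example}[A sparse text is slow]\label{ex:sparse}
Let $n=2^h$. Take a chart that is a complete binary tree with one word at each item, and let all weights be $1$. Proposition~\ref{prop:chart} gives $\tau\le24n^3$ at a polynomial density. We show that $\tau=n^{\Omega(\log n)}$ at density $V=n^{-2}$, by the pebbling argument of \citet{paterson1970}.

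Call a leaf \emph{covered} if the text contains it or one of its ancestors. Splits and merges do not change the set of covered leaves. Consider any path from the empty text to the text consisting of the root alone. The first step after which all leaves are covered inserts a leaf with no ancestor present. Each of the $h$ subtrees hanging from the path between that leaf and the root then contains an object. So the text has at least $h+1$ objects.

Let $\mathcal A$ be the set of texts that can be reached from the root text without exceeding $h$ objects. It excludes the empty text, so $\mathcal A$ and its complement both have probability at least $Ve^{-2/n}$. Every exit from $\mathcal A$ enters a text of size $h+1$. Such texts have total probability at most $(2/n)^{h+1}$ and polynomial jump rates. By reversibility, $\Dir(\mathbf 1_{\mathcal A})\le n^{O(1)}(2/n)^{h+1}$, which proves the claim.
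\end{example}

\begin{thebibliography}{99}

\bibitem[Aizenman and Newman(1984)]{aizenman1984}
M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{Journal of Statistical Physics}, 36, 1984.

\bibitem[Anderson et~al.(2010)]{anderson2010}
D.~F. Anderson, G.~Craciun, and T.~G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. \emph{Bulletin of Mathematical Biology}, 72, 2010.

\bibitem[Arenas et~al.(2021)]{arenas2021}
M.~Arenas, L.~A. Croquevielle, R.~Jayaram, and C.~Riveros. \#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. \emph{Journal of the ACM}, 68, 2021.

\bibitem[Berretti and Sokal(1985)]{berretti1985}
A.~Berretti and A.~D. Sokal. New Monte Carlo method for the self-avoiding walk. \emph{Journal of Statistical Physics}, 40, 1985.

\bibitem[Caputo and Sinclair(2023)]{caputo2023}
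P.~Caputo and A.~Sinclair. Nonlinear dynamics for the Ising model. arXiv:2305.18788, 2023.

\bibitem[Ceylan and Gutmann(2018)]{ceylan2018}
C.~Ceylan and M.~U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. In \emph{ICML}, 2018.

\bibitem[Duchon et~al.(2004)]{duchon2004}
P.~Duchon, P.~Flajolet, G.~Louchard, and G.~Schaeffer. Boltzmann samplers for the random generation of combinatorial structures. \emph{Combinatorics, Probability and Computing}, 13, 2004.

\bibitem[Gore et~al.(1997)]{gore1997}
V.~Gore, M.~Jerrum, S.~Kannan, Z.~Sweedyk, and S.~Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. \emph{Information and Computation}, 134, 1997.

\bibitem[Kelly(1979)]{kelly1979}
F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem[Koehler et~al.(2023)]{koehler2023}
F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: The view from isoperimetry. In \emph{ICLR}, 2023.

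\bibitem[Koehler et~al.(2024)]{koehler2024}
F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

\bibitem[Last and Penrose(2011)]{last2011}
G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields}, 150, 2011.

\bibitem[Lu and Yau(1993)]{lu1993}
S.~L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Communications in Mathematical Physics}, 156, 1993.

\bibitem[Madras(1995)]{madras1995}
N.~Madras. A rigorous bound on the critical exponent for the number of lattice trees, animals, and polygons. \emph{Journal of Statistical Physics}, 78, 1995.

\bibitem[Meel and de~Colnet(2024)]{meel2024}
K.~S. Meel and A.~de~Colnet. \#CFG and \#DNNF admit FPRAS. arXiv:2406.18224, 2024.

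\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Paterson and Hewitt(1970)]{paterson1970}
M.~S. Paterson and C.~E. Hewitt. Comparative schematology. In \emph{Record of the Project MAC Conference on Concurrent Systems and Parallel Computation}, 1970.

\bibitem[Rabinovich et~al.(1992)]{rabinovich1992}
Y.~Rabinovich, A.~Sinclair, and A.~Wigderson. Quadratic dynamical systems. In \emph{FOCS}, 1992.

\bibitem[Seki et~al.(1991)]{seki1991}
H.~Seki, T.~Matsumura, M.~Fujii, and T.~Kasami. On multiple context-free grammars. \emph{Theoretical Computer Science}, 88, 1991.

\bibitem[Sengupta(2026)]{sengupta2026}
R.~Sengupta. A reverse-Gold theorem: Positive-data identification by substrate-bounded contrastive learners. arXiv preprint, October 2026.

\bibitem[Sinclair(1992)]{sinclair1992}
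A.~Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combinatorics, Probability and Computing}, 1, 1992.

\bibitem[Sinclair and Jerrum(1989)]{sinclair1989}
A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.

\bibitem[Smith and Eisner(2005)]{smith2005}
N.~A. Smith and J.~Eisner. Contrastive estimation: Training log-linear models on unlabeled data. In \emph{ACL}, 2005.

\end{thebibliography}

\end{document}
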